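\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\gr}{\mathsf{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cl}{cl}

\title{Beyond acyclicity: Learning causal representations\\
with feedback from few knockouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

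\begin{abstract}
We determine how many knockouts are needed to learn a linear causal
representation with feedback. A knockout clamps an unknown set of the $d$ latent
variables to zero, and we observe only the covariance of an unknown linear
mixture. Lee, Jin and Aragam showed that $O(\log d)$ knockouts suffice if the
latent graph is acyclic and the noise variances can also be shifted. We remove
both requirements. For \emph{every} directed graph and almost all weights,
$O(\log d)$ random knockouts identify (a) the decoder, (b) the targets, and
(c) the graph and its weights, in polynomial time and without sparsity or
non-Gaussianity. If each knockout hits a vanishing fraction $q$ of the variables,
there is a sharp threshold at $q^{-1}\log d$ knockouts, the number needed just to
hit every variable once. By contrast, the smallest design that recovers the graph
for \emph{all} weights has exactly $d$ knockouts.
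\end{abstract}

\section{Introduction}

High-dimensional measurements are often driven by a smaller set of hidden
variables that regulate one another. Causal representation learning
\citep[CRL,][]{scholkopf} seeks to recover these variables and their causal graph
from data collected in several environments. Most of its theory assumes that the
graph is acyclic. Yet the experiments that motivate it, such as gene knockouts,
are performed on systems where feedback is common.

\citet{lee} recently showed that very few such experiments can be enough. Their
interventions are \emph{knockouts}, which set an unknown group of latent
variables to zero. A knockout lowers the rank of the covariance, and intersecting
the column spaces of $O(\log d)$ covariances reveals all $d$ variables. The
graph, however, is not read from the knockouts. It comes from a second kind of
experiment, which multiplies the noise variances by $d$ distinct factors. This is
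a lot to ask of an experimenter who cannot see the variables. We therefore ask:
\emph{Do knockouts alone reveal the latent graph, and how many are needed when
the graph has cycles?}

The classical theory of interventions on cyclic models \citep{hyttinen} does not
answer this. There the targets are randomized, so their effects are regression
coefficients. A knocked-out variable has no variance. Nothing can be regressed on
it, and its row and column disappear from the data.

We work with the linear model
\begin{align}\label{eq:model}
X=BZ,\qquad Z=A^TZ+\nu,\qquad B\in\R^{p\times d},\quad A\in\R^{d\times d},
\end{align}
where the \emph{decoder} $B$ has full column rank and the graph of $A$ is
arbitrary. For acyclic graphs the question has a short answer: the noise shift is
never needed. With feedback there are two answers, exponentially far apart. In the
worst case exactly $d$ knockouts are needed, so nothing is gained by targeting
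several variables at once. But on every graph, for almost all weights, a random
design with $O(\log d)$ knockouts identifies the whole model. This last statement
is our main result. Its difficulty is that it covers all graphs, including those
that are neither sparse enough for compressed sensing nor dense enough for a
general position argument.

\paragraph{Notation}
We write $[d]=\{1,\dots,d\}$ and $x_+=\max(x,0)$. The identity matrix is $\Id$,
the standard basis vectors are $e_j$, and $\one_S$ is the indicator vector of
$S$. The submatrix of $M$ with rows $S$ and columns $T$ is $M_{ST}$, and $\col M$
is the column space of $M$. We regard $\R^S$ as a subspace of $\R^d$, and pad
vectors and matrices indexed by $S$ with zeros when needed. A random set has
\emph{rate} $q$ if it contains each element of $[d]$ independently with
probability $q$.

\subsection{Related work}
The problem sits between interventional CRL and the reconstruction of networks
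with cycles.

\subsubsection{Causal representation learning}
For acyclic graphs, \citet{squires} use one intervention per variable, and
\citet{varici} use $d$ stochastic interventions with unknown multi-node targets.
\citet{bing} identify the decoder from a strongly separating family of
do-interventions. \citet{lee} add the graph and finite-sample bounds, using the
noise shift described above. Our recovery of the decoder is their intersection
argument, and we do not claim it as new. A logarithmic count for nonlinear
decoders has been obtained from paired observations of the same unit
\citep{paired}, which we do not have.

The closest result with feedback is that of \citet{dadgostari}. They identify a
cyclic latent model behind an unknown linear decoder from $d-1$ or $d$
single-target interventions. They require aligned response maps, whose
acquisition uses non-Gaussian noise. Theorem~\ref{thm:main} needs $O(\log d)$
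environments and only their covariances.

\subsubsection{Cyclic models and network reconstruction}
When the variables are observed, cycles can be handled through randomized targets
\citep{hyttinen}, shifts \citep{backshift}, or non-Gaussian noise
\citep{lacerda}. \citet{saber} treats stationary diffusions with one intervention
per strongly connected component, using means as well as covariances.
\citet{ouyang} learn an observed acyclic model from logarithmically many
stochastic interventions by writing precision matrices as sums of rank-one terms.
We use the same expansion. Their tensor decomposition needs the coordinates that
a knockout erases.

In control theory a knockout is also called grounding \citep{nabi}.
\citet{shahrampour} reconstruct a directed dynamical network from second-order
statistics by grounding its $d$ nodes one at a time. The upper bound in
Theorem~\ref{thm:worst}(c) is a static version of their argument. We show that
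this count cannot be improved in the worst case, and that generically it can be
improved exponentially.

Our key lemma borrows two ideas from combinatorics. One is the link between
matchings and generic rank \citep{edmonds}. The other is the search for elements
that a random set rarely spans, as in contention resolution for matroids
\citep{chekuri,feldman}.

\section{Model}

We first describe the environments and two conditions, and then state the
identifiability results. Proofs are in the appendices.

\subsection{Model}

Let $d\ge2$. In \eqref{eq:model}, $A$ has zero diagonal, and its graph $\gr$ has
an edge $u\to v$ when $A_{uv}\ne0$. Every principal submatrix of $\Id-A$ is
assumed invertible, so that each knockout has a unique equilibrium. The noise
$\nu$ is centered, and its coordinates are uncorrelated with variances
$\sigma_j^2>0$.

A \emph{design} consists of target sets $I_1,\dots,I_K\subseteq[d]$, together
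with the observational environment $I_0=\emptyset$. With $S_k=[d]\setminus I_k$,
environment $k$ is
\begin{align*}
Z^{(k)}_{I_k}=0,\qquad
Z^{(k)}_{S_k}=A_{S_kS_k}^TZ^{(k)}_{S_k}+\nu_{S_k},\qquad
X^{(k)}=BZ^{(k)}.
\end{align*}
The data are the covariances $\Sigma_X^{(k)}=\cov(X^{(k)})$, $0\le k\le K$.
Clamping the targets at other constants would give the same data. The model is
\emph{identified} if every model with the same data is obtained from it by
relabelling and rescaling the latent variables. The competing model may have any
dimension, decoder, design, graph and weights.

It is convenient to collect $A$ and $\sigma$ in the matrix
\[
W=\diag(\sigma)^{-1}(\Id-A^T),
\]
whose rows we write as column vectors $w_1,\dots,w_d$. For $a\ne c$, we have
$W_{ac}\ne0$ exactly when $c\to a$. Each matrix with positive diagonal and nonzero
principal minors arises from exactly one pair $(A,\sigma)$. If
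$\Sigma_k=\cov(Z^{(k)}_{S_k})$, then
\begin{align}\label{eq:theta}
\Theta_k:=\Sigma_k^{-1}=W_{S_kS_k}^TW_{S_kS_k}.
\end{align}

The first condition is the usual one on the design.
\begin{enumerate}[label=(C\arabic*)]
\item\label{c:sep} (Strong separation.) For all $i\ne j$, there is a $k$ with
$i\in I_k$ and $j\in S_k$.
\end{enumerate}
The second excludes exact cancellations. For $i\in S$, put
$\tau_i(S)=(W_{SS}^{-1})_{ii}/(W_{SS}^{-1}W_{SS}^{-T})_{ii}$.
\begin{enumerate}[label=(C\arabic*),start=2]
\item\label{c:gen} (Generic weights.) (a) A square submatrix of $W$ is
nonsingular whenever its determinant expansion has a nonzero term. (b) If
$c\to i$, $i\in S$ and $c\notin S$, then $\tau_i(S)\ne\tau_i([d])$.
\end{enumerate}
Condition \ref{c:gen} does not involve the design, and it places no restriction
on the graph.

\begin{lemma}\label{lem:generic}
On every directed graph, \ref{c:gen} holds for Lebesgue-almost all edge weights
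and noise variances.
\end{lemma}

\subsection{Identifiability}

\begin{thm}[Random knockouts]\label{thm:main}
Let $\gr$ be any directed graph and assume \ref{c:gen}. Let $I_1,\dots,I_K$ be
independent sets of rate $q\in(0,1/2)$. With probability at least
\[
1-2d^3\exp\big\{-Kq(1-\sqrt{2q})^6\big\},
\]
the following are identified, up to relabelling and rescaling:
\begin{enumerate}[label=(\alph*),nosep]
\item the decoder $B$, and hence the representations $Z$;
\item the targets $I_1,\dots,I_K$;
\item the graph $\gr$, its weights $A$, and the noise variances.
\end{enumerate}
They can be computed from the covariances with a number of arithmetic operations
and square roots that is polynomial in $p$ and $K$.
\end{thm}

\begin{cor}\label{cor:threshold}
For fixed $q<1/2$, $K=O(\log d)$ random knockouts identify any given model
satisfying \ref{c:gen} with probability at least $1-1/d$. No model is identified
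with $K<\log_2d$. Moreover, let $d\to\infty$ and $q\to0$ along any sequence of
models satisfying \ref{c:gen}. For fixed $\epsilon\in(0,1)$,
\[
\pr(\text{the model is identified})\to
\begin{cases}
1&\text{if }K\ge(1+\epsilon)\,q^{-1}\log d,\\
0&\text{if }K\le(1-\epsilon)\,q^{-1}\log d.
\end{cases}
\]
\end{cor}

\noindent
Below this threshold some variable is, with high probability, never knocked out.
So, to first order, learning an arbitrary feedback network costs no more
environments than touching each of its nodes. The situation is very different if
the design must work for all weights.

\begin{thm}[Arbitrary weights]\label{thm:worst}
Fix a design.
\begin{enumerate}[label=(\alph*),nosep]
\item If \ref{c:sep} fails, no model is identified. If it holds, every acyclic
model is identified, even among competitors with cycles.
\item The graph of every model is identified if and only if, for each $h\in[d]$,
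\begin{align}\label{eq:span}
\spn\{\one_{S_k}:\ 0\le k\le K,\ h\in S_k\}=\R^d.
\end{align}
If \eqref{eq:span} fails, there are two models, with $W$ arbitrarily close to
$\Id$, that have the same covariances and different numbers of edges.
\item The smallest design that identifies the graph of every model has exactly
$K=d$ knockouts.
\end{enumerate}
\end{thm}

\noindent
For Gaussian noise the covariances determine the distributions, so these lower
bounds apply to every method.

\begin{remark}
Theorem~\ref{thm:worst} shows what the noise shift of \citet{lee} can buy.
Suppose each knockout is run under two noise scales, with variance ratios that
are distinct across nodes and common to all environments. Their generalized
eigenvectors then give the rows of $W$ up to order and scale, even with cycles.
The eigenvalues in environment $k$ are the ratios of the nodes in $S_k$, so under
\ref{c:sep} each row can be matched to its node. Thus the shift is redundant for
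acyclic or generic models, but with feedback it lowers the worst case from $d$ to
$O(\log d)$.
\end{remark}

\section{Estimation}\label{sec:est}

This section describes the procedure at the population level. With feedback and
generic weights, strong separation is not enough by itself. For example, the
design $S_k=\{k\}$ satisfies \ref{c:sep}, but \eqref{eq:theta} then supplies only
$d(d+1)/2+d$ numbers for the $d^2$ entries of $W$. Our approach is to intersect
column spaces twice: first those of the covariances, to find $B$, and then those
of differences of precision matrices, to find $W$.

\subsection{Recovering the decoder and the targets}

The first step is due to \citet{lee}. We include a short proof with a greedy
search, so that the running time is polynomial for every $K$.

\begin{lemma}\label{lem:decoder}
Under \ref{c:sep}, the spaces $\col\Sigma_X^{(k)}$ determine $B$ and the targets,
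up to relabelling and rescaling, in polynomial time.
\end{lemma}

\noindent
Applying the pseudoinverse of $B$ now gives every $\Theta_k$. The rules below
commute with relabelling and rescaling, so we describe them in the true
coordinates.

\subsection{Learning the latent causal graph}

We recover the rows of $W$ one at a time, each up to sign. The signs are fixed at
the end by $W_{aa}>0$. Let $U$ be the set of rows that are still unknown, so
initially $U=[d]$. Let $P_k$ be the coordinate projection onto $\R^{S_k}$. By
\eqref{eq:theta}, we can compute
\begin{align}
\Gamma&:=\Theta_0-\sum_{a\notin U}w_aw_a^T=\sum_{a\in U}w_aw_a^T,\notag\\
\Delta_k&:=P_k\Big(\Theta_0-\sum_{a\in I_k\setminus U}w_aw_a^T\Big)P_k-\Theta_k
=\sum_{a\in I_k\cap U}P_kw_aw_a^TP_k.\label{eq:delta}
\end{align}
Therefore
\begin{align}\label{eq:cols}
\col\Delta_k+\R^{I_k}=\spn\{w_a:a\in I_k\cap U\}+\R^{I_k},
\end{align}
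and each unknown row $w_a$ lies in the computable space
\[
\V_a:=\bigcap_{k:\,a\in I_k}\big(\col\Delta_k+\R^{I_k}\big).
\]
An empty intersection is understood to be the whole space. We use two rules.

\paragraph{Rule 1 (sinks).}
If $c\in U$, $\Gamma_{cc}>0$, and $(\Delta_k)_{cc}=0$ for all $k$, record
$\Gamma e_c/\sqrt{\Gamma_{cc}}$ as row $c$.

\paragraph{Rule 2 (isolation).}
Let $i\in U$. For $k$ with $i\in I_k$, a \emph{probe} is a vector
$x\in\R^{S_k}$ such that $\Delta_kx\ne0$ and $x\perp\V_a$ for all
$a\in(I_k\cap U)\setminus\{i\}$. Only the term $a=i$ of \eqref{eq:delta} acts on
a probe, so
\begin{align}\label{eq:fragment}
\frac{\Delta_kx}{\sqrt{x^T\Delta_kx}}=\pm P_kw_i .
\end{align}
We call this vector the \emph{fragment} of row $i$ from environment $k$. Suppose
there is a $c\ne i$ with the following property: every $l\ne i$ belongs to $S_k$
for some $k$ that gives a fragment with nonzero entry at $c$. Make these entries
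positive and glue the fragments together. This gives $u=\pm(w_i-W_{ii}e_i)$. If
the equations
\begin{align}\label{eq:quad}
(u+te_i)^T\Sigma_k(u+te_i)=1\qquad(0\le k\le K,\ i\in S_k)
\end{align}
have exactly one common solution $t$, record $u+te_i$ as row $i$.

\medskip\noindent
The procedure applies either rule, removes the recorded row from $U$, and repeats
until no rule applies. It \emph{succeeds} if it ends with $U=\emptyset$. There
are at most $d$ rounds, each using polynomially many operations on subspaces and
quadratic equations.

\begin{lemma}\label{lem:sound}
Assume \ref{c:sep}.
\begin{enumerate}[label=(\alph*),nosep]
\item Let $M$ be any real matrix with $M_{S_kS_k}^TM_{S_kS_k}=\Theta_k$ for all
$k$. Every recorded row equals the corresponding row of $M$, up to sign. In
particular, if the procedure succeeds, the model is identified.
\item Under \ref{c:gen}, whenever Rule 2 reaches \eqref{eq:quad}, these equations
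have exactly one common solution.
\end{enumerate}
\end{lemma}

\noindent
Part (a) needs no genericity, so a successful run certifies its own output.

\section{Statistical guarantees}

It remains to show that some rule always applies. One might hope that
$\V_a=\spn(w_a,e_a)$, but this is false in general. Suppose a node $h$ has many
children with no other parent. Then nearly every knockout hits one of them, and
$e_h$ typically lies in every $\V_a$. Discarding the column $h$ can create new
such hubs, and this can cascade. We show that the cascade never consumes all the
columns, and that the columns left over behave well.

\subsection{A key tool: Columns that are rarely spanned}

Fix $C\subseteq U\subseteq[d]$, and let a bar denote restriction to the
coordinates in $C$. For $a\in U$ and $I\subseteq[d]$, define subspaces of $\R^C$
by
\begin{align}\label{eq:F}
F_a=\spn(\bar w_a,\bar e_a),\qquad F(I)=\sum_{a\in I\cap U}F_a .
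\end{align}
Thus $F(I_k)$ is the restriction of the space in \eqref{eq:cols}.

\begin{lemma}\label{lem:key}
Assume \ref{c:gen}. Let $I$ have rate $q\in(0,1/2)$, and put
$\gamma=(1-\sqrt{2q})^2$. Every nonempty $U\subseteq[d]$ contains a nonempty set
$C$ such that, for every subspace $\V\subseteq\R^C$ and every integer $f\ge0$,
\[
\E\big(\dim(\V+F(I))-\dim F(I)-f\big)_+\ \ge\ \gamma^{f+1}(\dim\V-f)_+ .
\]
\end{lemma}

\noindent
With $f=0$, this says that intersecting with $F(I)$ removes, on average, a fixed
fraction of the dimension of any subspace. The parameter $f$ allows us to
condition on a given node being knocked out. The lemma must hold for all $\V$,
since the spaces we apply it to depend on $W$ and on earlier environments. In the
proof we compare $I$ with a larger random set. For generic weights, the linear
dependencies in the larger set are confined to the coordinates that it spans
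outright. This reduces a statement about all subspaces to one about single
coordinates.

\subsection{Success of the procedure}

\begin{thm}\label{thm:success}
In the setting of Theorem~\ref{thm:main}, put $\theta=1-(1-\sqrt{2q})^6$. For
every $\lambda\in(0,1]$, the probability that \ref{c:sep} fails or the procedure
does not succeed is at most
\[
d\,(2d^2)^\lambda\exp\{-Kq(1-\theta^\lambda)\}.
\]
\end{thm}

\noindent
The procedure does not know the sets $C$ of Lemma~\ref{lem:key}, and does not
need to. They define a reference order of the rows that is independent of the
design. We show that the first unknown row in this order can always be recovered,
whatever other rows have been found already.

\subsection{Estimation from samples}

Suppose we have $n$ independent samples from each environment. To fix the scale,
let the columns of $B$ have unit length and positive first nonzero entry. Apply
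Lemma~\ref{lem:decoder} to the sample second-moment matrices, and let
$\widehat\Theta=(\widehat\Theta_k)_{k=0}^K$ be the resulting latent precision
matrices. Write $\Phi(M)=(M_{S_kS_k}^TM_{S_kS_k})_{k=0}^K$. Among matrices $M$
with nonnegative diagonal and $\|\Phi(M)-\widehat\Theta\|\le n^{-1/4}$ in
Euclidean norm, take those with the fewest nonzero entries. Let $\widehat W$ be
one of these that minimizes the residual, with an arbitrary value if there are
none.

\begin{thm}\label{thm:samples}
Fix a graph and a design satisfying \ref{c:sep}. Let $\nu$ have a density and
finite fourth moments. For $n\ge d$, the decoder and the targets are recovered
exactly, up to labels, with probability one. For almost every $W$ on this graph
for which the population procedure succeeds, as $n\to\infty$,
\[
\pr(\widehat W\text{ has graph }\gr)\to1,\qquad
\|\widehat W-W\|_F=O_{\pr}(n^{-1/2}).
\]
\end{thm}

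\noindent
This guarantee is pointwise, and we do not claim that $\widehat W$ can be
computed in polynomial time. For a fixed design with $K<d$, no guarantee for the
graph can depend only on eigenvalues and the smallest edge weight, as the bound of
\citet{lee} does. The two models of Theorem~\ref{thm:worst}(b) rule this out.

\section{Discussion}

Knockouts carry enough information to recover a latent feedback network without
any further manipulation of the noise. The number required is exactly $d$ in the
worst case, but $\Theta(\log d)$ for generic weights on any graph. Some
assumption on the noise correlations is necessary. If $Z_1=\nu_1$ and
$Z_2=aZ_1+b\nu_1+\xi$, with $\xi$ independent of $\nu_1$, then $(a,b)$ and
$(a+2b,-b)$ give the same covariances under every knockout.

We leave three questions open. First, Theorem~\ref{thm:main} fixes the model
before the design is drawn, and we do not know whether a single design of
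logarithmic size works generically for all graphs at once. Second, for
$q\ge1/2$ and a complete graph, the spaces in \eqref{eq:cols} are often all of
$\R^d$, so a different argument would be needed. Third, it would be useful to
have nonasymptotic error bounds under a quantitative form of \ref{c:gen}.

\appendix

\section{Proofs for Section~\ref{sec:est}}

\begin{proof}[Proof of Lemma~\ref{lem:decoder}]
Let $b_j$ be the columns of $B$. Since $\Sigma_k$ is positive definite,
$E_k:=\col\Sigma_X^{(k)}=\spn\{b_j:j\in S_k\}$. Every intersection of these
spaces is spanned by columns of $B$, and \ref{c:sep} gives
\begin{align}\label{eq:line}
\bigcap_{k:\,j\in S_k}E_k=\R b_j .
\end{align}
A competing model has the same spaces $E_k$. So it has the same dimension
$d=\dim E_0$, and each line \eqref{eq:line} is spanned by one of its columns. The
targets are determined because $j\in S_k$ if and only if $b_j\in E_k$.

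To find the lines, let $Y\ne E_0$ be the span of those already found. Start with
$E=E_0$. For $k=1,\dots,K$, replace $E$ by $E\cap E_k$ unless
$E\cap E_k\subseteq Y$. The final $E$ contains a column $b_j\notin Y$. This column
belonged to $E$ throughout, so the replacement was made for every $k$ with
$j\in S_k$. By \eqref{eq:line}, $E=\R b_j$. Repeat this $d$ times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
(a) Let $m_a$ be the rows of $M$, and argue by induction on the rounds. If the
rows recorded so far are $\pm m_a$, then \eqref{eq:delta} and \eqref{eq:cols}
hold with $m_a$ in place of $w_a$, as does the formula for $\Gamma$. In
particular $m_a\in\V_a$ for $a\in U$.

In Rule 1, for each $a\in U\setminus\{c\}$ there is a $k$ with $a\in I_k$ and
$c\in S_k$. Then $M_{ac}^2\le(\Delta_k)_{cc}=0$. Hence $\Gamma e_c=M_{cc}m_c$ and
$\Gamma_{cc}=M_{cc}^2>0$, and the rule records $\pm m_c$.

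In Rule 2, a probe satisfies $\Delta_kx=(m_i^Tx)P_km_i$ and
$x^T\Delta_kx=(m_i^Tx)^2$. This gives \eqref{eq:fragment} for $M$. So
$u=\eta(m_i-M_{ii}e_i)$, where $\eta$ is the sign of $M_{ic}$. For $i\in S=S_k$,
we have $\Sigma_k=M_{SS}^{-1}M_{SS}^{-T}$ and $M_{SS}^{-T}(m_i)_S=e_i$. Therefore
$t=\eta M_{ii}$ solves every equation in \eqref{eq:quad}. If the common solution
is unique, the rule records $\eta m_i$.

By Lemma~\ref{lem:decoder}, any competing model can be relabelled and rescaled to
have the same $B$, design and $\Theta_k$ as the true one. If the procedure
succeeds, its matrix agrees with $W$ up to row signs. Both have positive
diagonal, so they are equal.

(b) Write $u+te_i=\eta(w_i+ze_i)$. For $i\in S=S_k$ we have
$\Sigma_k(w_i)_S=W_{SS}^{-1}e_i$, so equation $k$ becomes
\[
2z(W_{SS}^{-1})_{ii}+z^2(\Sigma_k)_{ii}=0 .
\]
Its roots are $0$ and $-2\tau_i(S_k)$. The node $c$ in Rule 2 is a parent of $i$.
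By \ref{c:sep}, some $S_k$ contains $i$ but not $c$, and then
$\tau_i(S_k)\ne\tau_i(S_0)$ by \ref{c:gen}(b). So $z=0$ is the only common root.
\end{proof}

\section{Proof of Lemma~\ref{lem:key}}

We use Harris's inequality \citep{harris}: for a random set with independent
memberships, the probability of an intersection of decreasing events is at least
the product of their probabilities. We also need an elementary estimate.

\begin{lemma}\label{lem:basis}
Let $E$ be a finite-dimensional space with a fixed basis, and let $\V\subseteq E$
be a subspace. Let $R$ be a random subset of the basis such that
$\pr(R\cap Y=\emptyset)\ge(1-s)^{|Y|}$ for every subset $Y$ of the basis. If $D$
is the dimension of the image of $\V$ in $E/\spn R$, then for every integer
$f\ge0$,
\[
\E(D-f)_+\ge(1-s)^{f+1}(\dim\V-f)_+ .
\]
\end{lemma}

\begin{proof}
We may assume $\dim\V>f$. Choose a set $Y$ of $\dim\V$ basis elements whose
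coordinate functionals are independent on $\V$. Those indexed by $Y\setminus R$
vanish on $\spn R$, so $D\ge|Y\setminus R|$. Fix $Y_0\subset Y$ of size $f$. Then
\[
(D-f)_+\ \ge\sum_{y\in Y\setminus Y_0}\one\{R\cap(Y_0\cup\{y\})=\emptyset\}.
\]
Take expectations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $s=\sqrt{2q}<1$. Let $J$ have rate $s/2$, and obtain $I$ by keeping each
element of $J$ independently with probability $s$. Then $I$ has rate $s^2/2=q$.

\emph{Step 1: Choosing $C$.} Write $F^C$ to show the dependence of \eqref{eq:F}
on $C$, with $U$ fixed. Since $\dim F^U(J)\le2|J\cap U|$, the inequality
\[
\E\dim F^C(J)\le s|C|
\]
holds for $C=U$. Let $C$ be an inclusion-minimal nonempty subset of $U$ for which
it holds, and define
\[
\cl(J)=\{c\in C:\ \bar e_c\in F^C(J)\}.
\]
Deleting coordinate $c$ maps $F^C(J)$ onto $F^{C\setminus\{c\}}(J)$. The kernel
has dimension one if $c\in\cl(J)$, and zero otherwise. By minimality,
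$\E\dim F^{C\setminus\{c\}}(J)\ge s(|C|-1)$; this is trivially true if $|C|=1$.
Subtracting gives $\pr(c\in\cl(J))\le s$ for all $c\in C$. The events
$\{c\notin\cl(J)\}$ are decreasing in $J$, so Harris's inequality gives
\begin{align}\label{eq:harris}
\pr(\cl(J)\cap Y=\emptyset)\ge(1-s)^{|Y|}\qquad\text{for all }Y\subseteq C.
\end{align}

\emph{Step 2: There are no dependencies outside $\cl(J)$.} Fix $J$ and put
$T=C\setminus\cl(J)$. Note that $T\cap J=\emptyset$. We claim that the nonzero
rows of $W_{J\cap U,T}$ are linearly independent.

If not, take a minimal dependent set $L$ of these rows. It has rank $|L|-1$. Let
$Y\subseteq T$ be the union of their supports, which is nonempty. By
\ref{c:gen}(a), the rows in $L$ cannot be matched to distinct columns along
nonzero entries. By Hall's theorem, some $L'\subseteq L$ is supported on fewer
than $|L'|$ columns. Such a set is dependent, so $L'=L$. Hence $|Y|\le|L|-1$, and
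the rows in $L$ span $\R^Y$.

Take $c\in Y$. Some combination of the vectors $\bar w_a$, $a\in L$, agrees with
$\bar e_c$ on $T$. The difference lies in $\R^{\cl(J)}\subseteq F(J)$. So
$\bar e_c\in F(J)$, which contradicts $c\in T$ and proves the claim.

\emph{Step 3: Two applications of Lemma~\ref{lem:basis}.} Let $\V_T$ be the
restriction of $\V$ to $T$. Apply Lemma~\ref{lem:basis} with the standard basis
of $\R^C$ and $R=\cl(J)$. By \eqref{eq:harris},
\begin{align}\label{eq:first}
\E(\dim\V_T-f)_+\ge(1-s)^{f+1}(\dim\V-f)_+ .
\end{align}
Now condition on $J$, and extend the nonzero rows of $W_{J\cap U,T}$ to a basis
of $\R^T$. Let $R$ consist of those rows whose index is in $I$. Each is included
independently with probability $s$, and the added basis vectors are never
included. Since $T\cap I=\emptyset$, the restriction of $F(I)$ to $T$ is exactly
$\spn R$. Let $D$ be the dimension of the image of $\V_T$ in $\R^T/\spn R$. This
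image is a linear image of $(\V+F(I))/F(I)$, so
\[
D\le\dim(\V+F(I))-\dim F(I).
\]
By Lemma~\ref{lem:basis}, $\E[(D-f)_+\mid J]\ge(1-s)^{f+1}(\dim\V_T-f)_+$.
Combine this with \eqref{eq:first}, and recall that $\gamma=(1-s)^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:success}}

\paragraph{A reference order.}
Set $U_1=[d]$. For $r=1,\dots,d$, let $C_r\subseteq U_r$ be given by
Lemma~\ref{lem:key}, and choose $c_r\in C_r$. If $c_r$ has a child in $U_r$, let
$i_r$ be such a child. Otherwise let $i_r=c_r$. Put
$U_{r+1}=U_r\setminus\{i_r\}$. These choices depend only on $W$ and $q$. Write
$F_a^r$ and $F^r(I)$ for the spaces \eqref{eq:F} defined by $(U_r,C_r)$. Consider
the following events.
\begin{enumerate}[label=(E\arabic*),nosep]
\item\label{e1} For all $a\ne j$, some $k$ has $a\in I_k$ and $j\notin I_k$.
\item\label{e2} For all $r$ and $a\in U_r$, we have
$\bigcap_{k:\,a\in I_k}F^r(I_k)=F_a^r$.
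\item\label{e3} For all $r$ with $a:=i_r\ne c_r$, and all $l\ne a$, some $k$ has
\[
a\in I_k,\qquad c_r,l\notin I_k,\qquad
F_a^r\cap F^r(I_k\setminus\{a\})=\{0\}.
\]
\end{enumerate}

\paragraph{The events are likely.}
Note that $\theta=1-\gamma^3$ and $1-q\ge\sqrt\gamma$. Fix $a$, and condition on
the set of $k$ with $a\in I_k$. Let $N_a$ be its size. The corresponding sets
$I_k$ are independent copies of $I\cup\{a\}$, where $I$ has rate $q$. We bound
the conditional probability that a requirement indexed by $a$ fails.

For \ref{e1}, it is at most $dq^{N_a}\le d\theta^{N_a}$.

For \ref{e2}, fix $r$ with $a\in U_r$ and drop the superscript. Let
$f=\dim F_a\le2$. For a subspace $\V$ with $F_a\subseteq\V\subseteq\R^{C_r}$, put
$\V'=\V\cap(F(I)+F_a)$. Then $F_a\subseteq\V'\subseteq\V$, and
\begin{align*}
\dim\V-\dim\V'&=\dim(\V+F(I))-\dim(F_a+F(I))\\
&\ge\big(\dim(\V+F(I))-\dim F(I)-f\big)_+ .
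\end{align*}
By Lemma~\ref{lem:key}, $\E(\dim\V'-f)\le\theta(\dim\V-f)$. Start from
$\V=\R^{C_r}$ and apply this to the $N_a$ environments in turn. The expected
excess of the dimension of the intersection over $f$ is at most $d\theta^{N_a}$.
By Markov's inequality and a sum over $r$, the failure probability is at most
$d^2\theta^{N_a}$.

For \ref{e3}, there is exactly one $r$ with $i_r=a$. Suppose $a\ne c_r$. Then
$W_{ac_r}\ne0$, so $\dim F_a\in\{1,2\}$. Lemma~\ref{lem:key} with $\V=F_a$ and
$f=\dim F_a-1$ gives
\[
\pr\big(F_a\cap F(I)=\{0\}\big)\ge\gamma^2 .
\]
This event and the event $\{c_r,l\notin I\}$ are both decreasing. By Harris's
inequality they hold together with probability at least
$\gamma^2(1-q)^2\ge\gamma^3$. Summing over $l$, the failure probability is at
most $d\theta^{N_a}$.

The three bounds add up to at most $2d^2\theta^{N_a}$, because $d\ge2$. Each
$N_a$ is binomial with parameters $K$ and $q$, and $\min(1,x)\le x^\lambda$ for
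$x\ge0$. So the probability that one of the events fails is at most
\[
\sum_a\E\min(1,2d^2\theta^{N_a})
\le d(2d^2)^\lambda(1-q+q\theta^\lambda)^K
\le d(2d^2)^\lambda e^{-Kq(1-\theta^\lambda)} .
\]

\paragraph{The events imply success.}
Event \ref{e1} is \ref{c:sep}, so all recorded rows are correct by
Lemma~\ref{lem:sound}(a). Let $U\ne\emptyset$ be any state of the procedure, and
let $r$ be the first index with $i_r\in U$. Then $U\subseteq U_r$. Write $i=i_r$
and $c=c_r$, let bars denote restriction to $C_r$, and drop the superscript $r$.
We show that a rule applies to row $i$.

If $i=c$, then $c$ has no child in $U$. So $(\Delta_k)_{cc}=0$ for all $k$, and
$\Gamma_{cc}=W_{cc}^2>0$. Rule 1 applies.

Suppose $i\ne c$, so that $W_{ic}\ne0$. By \eqref{eq:cols} and the inclusions
$U,C_r\subseteq U_r$, the restriction of $\col\Delta_k+\R^{I_k}$ to $C_r$ lies in
$F(I_k)$ for every $k$. By \ref{e2},
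\begin{align}\label{eq:restrict}
\bar\V_a\subseteq F_a\qquad\text{for all }a\in U.
\end{align}
Fix $l\ne i$, and take $k$ from \ref{e3}. We have
$\bar w_i\notin F(I_k\setminus\{i\})+\R\bar e_i$. Otherwise some
$\bar w_i-\beta\bar e_i$ would lie in $F_i\cap F(I_k\setminus\{i\})=\{0\}$,
although its entry at $c$ is nonzero. Hence there is an $x\in\R^{C_r}$ with
\[
x\perp F(I_k\setminus\{i\})+\R\bar e_i,\qquad w_i^Tx\ne0 .
\]
This vector vanishes on $I_k$, so it lies in $\R^{S_k}$. By \eqref{eq:restrict},
it is orthogonal to $\V_a$ for all $a\in(I_k\cap U)\setminus\{i\}$. Thus
$\Delta_kx=(w_i^Tx)P_kw_i$, which is nonzero at $c$. So $x$ is a probe, its
fragment is nonzero at $c$, and $l\in S_k$. As $l$ was arbitrary, Rule 2 reaches
\eqref{eq:quad}. By Lemma~\ref{lem:sound}(b), it records row $i$. \qed

\section{Proofs of the identifiability results}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
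The nonzero entries of $W$ are a smooth reparametrization of the edge weights and
noise variances. In these entries, each of the finitely many requirements asks
that a rational function not vanish. It suffices to show that none of these
functions is identically zero on the space of matrices supported on the diagonal
and the edges. In (a), distinct nonzero terms of a determinant are distinct
monomials. In (b), evaluate at $W=\Id+e_ie_c^T$, where $\tau_i(S)=1$ and
$\tau_i([d])=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemmas~\ref{lem:decoder} and~\ref{lem:sound} with
Theorem~\ref{thm:success} for $\lambda=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
(a) Suppose there are $i\ne j$ such that every $S_k$ containing $j$ also contains
$i$. Put $H=\Id+te_ie_j^T$, $B'=BH$ and $W'=WH$. For small $t\ne0$, this is a
valid model. Since $H_{I_kS_k}=0$, for $S=S_k$ we have
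$B'_{[p]S}=B_{[p]S}H_{SS}$ and $W'_{SS}=W_{SS}H_{SS}$. So
$B'_{[p]S}(W'_{SS})^{-1}=B_{[p]S}W_{SS}^{-1}$, and all covariances agree. But the
column $b_j+tb_i$ of $B'$ is not proportional to any column of $B$.

If \ref{c:sep} holds and $\gr$ is acyclic, every nonempty $U$ contains a node
with no child in $U$. Rule 1 therefore always applies, and
Lemma~\ref{lem:sound}(a) finishes the proof.

(b) Suppose \eqref{eq:span} holds for all $h$. Then \ref{c:sep} holds, since
otherwise some $e_i-e_h$ with $i\ne h$ would be orthogonal to the span in
\eqref{eq:span}. So the matrices $\Theta_k$ are determined. For $h\in S_k$,
\[
(\Theta_k)_{hh}=\sum_{a\in S_k}W_{ah}^2 .
\]
By \eqref{eq:span}, these equations determine every $W_{ah}^2$, and hence the
graph.

Conversely, let $x\ne0$ be orthogonal to the span in \eqref{eq:span} for some
$h$. The entries of $x$ sum to zero, so $x_{j_0}\ne0$ for some $j_0\ne h$. Fix a
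small $\epsilon>0$, and rescale $x$ so that $x_{j_0}>0$ and
$\max_j|x_j|<\epsilon^2$. Define $y'\in\R^d$ by $y'_h=1$, $y'_{j_0}=0$, and
$y'_j=\epsilon$ otherwise. Put
\[
y_j=\sqrt{(y'_j)^2+x_j}>0\quad(j\in[d]),\qquad
u_j=\frac{y'_j-y_j}{y_h+y'_h}\quad(j\ne h).
\]
Listing the index $h$ first, set
\[
W=\begin{pmatrix}y_h&u^T\\ y_{-h}&\Id\end{pmatrix},\qquad
W'=\begin{pmatrix}y'_h&-u^T\\ y'_{-h}&\Id\end{pmatrix}.
\]
Both matrices tend to $\Id$ as $\epsilon\to0$, so both define valid models. The
graph of $W$ is the graph of $W'$ with the extra edge $h\to j_0$.

We compare the matrices \eqref{eq:theta}. If $h\notin S_k$, both are the
identity. Let $h\in S_k$ and $j,l\in S_k\setminus\{h\}$. The $(j,l)$ entries both
equal $\delta_{jl}+u_ju_l$. The $(h,j)$ entries are $y_hu_j+y_j$ and
$-y'_hu_j+y'_j$, which agree by the choice of $u$. The $(h,h)$ entries differ by
$\sum_{j\in S_k}x_j=0$. So, with a common decoder, the two models have the same
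covariances.

(c) If \eqref{eq:span} holds for all $h$, then \ref{c:sep} holds, so some node
$h$ is knocked out at least once. For this $h$ there are at most $K$ vectors in
\eqref{eq:span}, which forces $K\ge d$. The design $I_k=\{k\}$, $k\in[d]$,
satisfies \eqref{eq:span} for all $h$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The first claim follows from Theorem~\ref{thm:main}. By
Theorem~\ref{thm:worst}(a), identification requires \ref{c:sep}. The $d$ sets
$\{k:j\in I_k\}$ must then be distinct, so $2^K\ge d$.

Now let $q\to0$, so that $\theta\to0$. If $Kq\ge(1+\epsilon)\log d$, take
$\lambda=\epsilon/4$ in Theorem~\ref{thm:success}. The failure probability is at
most $2d^{\,1+\epsilon/2-(1+\epsilon)(1-o(1))}\to0$. If
$Kq\le(1-\epsilon)\log d$, each node independently escapes all knockouts with
probability $(1-q)^K\ge d^{-1+\epsilon-o(1)}$. With probability tending to one
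some node does so, and then \ref{c:sep} fails.
\end{proof}

\section{Proof of Theorem~\ref{thm:samples}}

The vector $Z^{(k)}_{S_k}$ has a density, so $n\ge d$ samples span $\R^{S_k}$
almost surely. The sample and population column spaces then coincide, and
Lemma~\ref{lem:decoder} returns $B$ and the targets exactly. We fix the labels to
agree with the true ones. Finite fourth moments and the smoothness of matrix
inversion give $\|\widehat\Theta-\Phi(W)\|=O_{\pr}(n^{-1/2})$. So $W$ is feasible
with probability tending to one, and we work on this event.

Every feasible $M$ satisfies $\|\Phi(M)-\Phi(W)\|\le2n^{-1/4}$. The feasible
matrices are uniformly bounded, since $\|M\|_F^2$ is the trace of the first
component of $\Phi(M)$. By Lemma~\ref{lem:sound}(a), $W$ is the only matrix with
nonnegative diagonal in $\Phi^{-1}(\Phi(W))$. By compactness, the feasible
matrices converge uniformly to $W$. For large $n$, their supports therefore
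contain the support of $W$. Since $\widehat W$ has the fewest nonzero entries, it
has the same support as $W$.

Restrict the polynomial map $\Phi$ to the linear space of matrices supported on
the diagonal and the edges of $\gr$. Outside a proper algebraic subset, its
Jacobian has maximal rank, and so has locally constant rank. At such a $W$, the
constant rank theorem says that the fibre is locally a manifold whose dimension
is the nullity of the Jacobian. As $W$ is isolated in its fibre, the Jacobian is
injective. Hence there is a constant $\kappa$ such that, for large $n$,
\[
\|\widehat W-W\|_F\le\kappa\|\Phi(\widehat W)-\Phi(W)\|
\le2\kappa\|\widehat\Theta-\Phi(W)\| .
\]
The last inequality holds because $\widehat W$ has residual no larger than that
of $W$. The right side is $O_{\pr}(n^{-1/2})$. \qed

\begin{thebibliography}{99}

\bibitem[arXiv:2612.07642(2026)]{paired}
Logarithmic interventions suffice for nonlinear causal representation learning.
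arXiv:2612.07642, 2026.

\bibitem[Bing et~al.(2024)]{bing}
S.~Bing, U.~Ninad, J.~Wahl, and J.~Runge. Identifying linearly-mixed causal
representations from multi-node interventions. In \emph{CLeaR}, 2024.

\bibitem[Chekuri et~al.(2014)]{chekuri}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Submodular function maximization via
the multilinear relaxation and contention resolution schemes. \emph{SIAM Journal
on Computing}, 43, 2014.

\bibitem[Dadgostari and Nazemi(2026)]{dadgostari}
F.~Dadgostari and N.~Nazemi. Equilibrium causal games: Separation,
identification, and the identifiability of cyclic latent states.
arXiv:2607.19531, 2026.

\bibitem[Edmonds(1967)]{edmonds}
J.~Edmonds. Systems of distinct representatives and linear algebra.
\emph{Journal of Research of the National Bureau of Standards}, 71B, 1967.

\bibitem[Feldman et~al.(2016)]{feldman}
M.~Feldman, O.~Svensson, and R.~Zenklusen. Online contention resolution schemes.
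In \emph{SODA}, 2016.

\bibitem[Harris(1960)]{harris}
T.~E. Harris. A lower bound for the critical probability in a certain percolation
process. \emph{Proceedings of the Cambridge Philosophical Society}, 56, 1960.

\bibitem[Hyttinen et~al.(2012)]{hyttinen}
A.~Hyttinen, F.~Eberhardt, and P.~O. Hoyer. Learning linear cyclic causal models
with latent variables. \emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem[Lacerda et~al.(2008)]{lacerda}
G.~Lacerda, P.~Spirtes, J.~Ramsey, and P.~O. Hoyer. Discovering cyclic causal
models by independent components analysis. In \emph{UAI}, 2008.

\bibitem[Lee et~al.(2026)]{lee}
I.~Lee, T.~Jin, and B.~Aragam. Beyond identifiability: Learning causal
representations with few environments and finite samples. arXiv:2603.25796, 2026.

\bibitem[Nabi-Abdolyousefi and Mesbahi(2012)]{nabi}
M.~Nabi-Abdolyousefi and M.~Mesbahi. Network identification via node knockout.
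\emph{IEEE Transactions on Automatic Control}, 57, 2012.

\bibitem[Ouyang et~al.(2026)]{ouyang}
N.~Ouyang, K.~Wang, and A.~Seigal. Tensor-based second-order causal discovery.
arXiv:2606.18074, 2026.

\bibitem[Rothenh\"ausler et~al.(2015)]{backshift}
D.~Rothenh\"ausler, C.~Heinze, J.~Peters, and N.~Meinshausen. backShift: Learning
causal cyclic graphs from unknown shift interventions. In \emph{NeurIPS}, 2015.

\bibitem[Salehkaleybar(2026)]{saber}
S.~Salehkaleybar. One intervention per component is enough: Towards
identifiability in linear stochastic dynamics from steady state.
arXiv:2609.19955, 2026.

\bibitem[Sch\"olkopf et~al.(2021)]{scholkopf}
B.~Sch\"olkopf, F.~Locatello, S.~Bauer, N.~R. Ke, N.~Kalchbrenner, A.~Goyal, and
Y.~Bengio. Toward causal representation learning. \emph{Proceedings of the IEEE},
109, 2021.

\bibitem[Shahrampour and Preciado(2015)]{shahrampour}
S.~Shahrampour and V.~M. Preciado. Topology identification of directed dynamical
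networks via power spectral analysis. \emph{IEEE Transactions on Automatic
Control}, 60, 2015. arXiv:1308.2248.

\bibitem[Squires et~al.(2023)]{squires}
C.~Squires, A.~Seigal, S.~Bhate, and C.~Uhler. Linear causal disentanglement via
interventions. In \emph{ICML}, 2023.

\bibitem[Var{\i}c{\i} et~al.(2024)]{varici}
B.~Var{\i}c{\i}, E.~Acart\"urk, K.~Shanmugam, and A.~Tajer. Linear causal
representation learning from unknown multi-node interventions. In
\emph{NeurIPS}, 2024.

\end{thebibliography}
\end{document}
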